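# Exactness of the Lagrange multiplier method for low-rank approximation of a random correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest matrix of rank at most $n$ and unit diagonal to an $N\times N$ correlation matrix $C$ can be computed by a Lagrange multiplier method, provided that the $n$th and $(n+1)$th eigenvalues of $C+\mathrm{diag}(d^*)$ differ at the optimal multiplier $d^*$. We determine how often they do when $C$ is uniformly distributed over all correlation matrices and $n/N\to\alpha\in(0,1)$. In units of the mean spacing, their difference converges in law to $\max(\mathfrak s-\theta,0)$, where $\mathfrak s$ has the Gaudin–Mehta spacing law of the Gaussian orthogonal ensemble and $\theta>0$ is explicit. The probability that there is no duality gap tends to $\mathbb P(\mathfrak s>\theta)$, which lies strictly between 0 and 1. The same holds, with another explicit $\theta$, for the sample correlation matrix of $m$ observations of independent Gaussian variables when $N/m\to y\in(0,1)$.

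*Keywords:* Low-rank matrix approximation; Lagrange method; Duality gap; Random correlation matrix; Eigenvalue spacing

## 1. Introduction

Calibrating a model with $n$ random factors to an $N\times N$ correlation matrix $C$ calls for a rank-$n$ approximation that keeps the unit diagonal. Zhang and Wu [17] reduced this nonconvex problem to the minimization of a convex function $V$ of the Lagrange multipliers. Given the minimizer $d^*$, one truncates the spectral decomposition of $C+\mathrm{diag}(d^*)$ after $n$ terms. They proved that this gives a globally optimal, positive semi-definite approximation if the $n$th eigenvalue is simple [17, Theorems 4.4 and 4.5]. They also studied the case in which that eigenvalue is multiple.

How often does each case occur? A random matrix has simple eigenvalues, but $d^*$ depends on $C$, and minimizing $V$ pushes the leading $n$ eigenvalues toward the others. We show that, for random $C$ and $n$ proportional to $N$, this push is asymptotically deterministic and has the size of one eigenvalue spacing. Both cases therefore keep a positive probability, which we compute. For a uniformly random correlation matrix and $n\sim N/2$, the method is exact about three times in four.

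The closest earlier results are deterministic tests. Grubišić and Pietersz [7] use the multipliers to certify a computed local minimum; see also Gao and Sun [6]. Grussler, Rantzer and Giselsson [8] give the analogous spectral condition for general convex constraints. These tests do not say how likely they are to succeed. The tendency of optimized eigenvalues to coalesce was explained by Pataki [14], and the geometry of the set of data for which a Lagrangian relaxation is exact is studied in [4]. Ranks in random semidefinite programs are studied in [2,18], where the relevant multiplicity is that of an extreme eigenvalue. We know of no earlier limit law for a bulk eigenvalue gap at an optimal multiplier.

The proof borrows three ideas. The push on the eigenvalues is a reaction term in the sense of Thouless, Anderson and Palmer [16]. We undo it by a level shift, as in quantum chemistry [15], and we smooth the rank constraint by Fermi–Dirac weights [12]. The probabilistic inputs are eigenvalue rigidity [1,3], matrix concentration [9] and gap universality [5,10].

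Section 2 states the theorem and two deterministic lemmas. Section 3 shows that certain independent perturbations preserve the law of a gap. Section 4 splits $d^*$ into such a perturbation and a reaction term, and proves the theorem. Section 5 gives numerical values and Section 6 concludes. The quoted results are stated in Appendix A.

*Notation.* We write $D=\mathrm{diag}(d)$, and $\mathrm{diag}(A)$ for the vector of diagonal entries of $A$. The Frobenius, spectral and nuclear norms and the largest absolute entry are $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. We put $\langle A,B\rangle=\mathrm{tr}(A^TB)$. Eigenvalues $\lambda_j(A)$ are in decreasing order, and
$$\mathrm{gap}(A)=\lambda_n(A)-\lambda_{n+1}(A).$$
The letters $c,K$ denote positive constants independent of $N$. An event has *overwhelming probability* if it fails with probability $O(N^{-q})$ for every $q$. We write $a\prec b$ if, for every $\epsilon'>0$, $|a|\le N^{\epsilon'}b$ with overwhelming probability, uniformly in all indices. A GOE matrix has off-diagonal variance 1 and diagonal variance 2.

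## 2. The multiplier problem for a random correlation matrix

The approximation problem and the dual function of [17] are
$$\min\{\|C-X\|_F^2:\ \mathrm{rank}(X)\le n,\ \mathrm{diag}(X)=\mathbf 1\},\tag{1}$$
$$V(d)=\|d\|_2^2-\min_{\mathrm{rank}(X)\le n}\|C+D-X\|_F^2.\tag{2}$$
Each $-V(d)$ is a lower bound for (1). By Lemma 2.1 below, $V$ has a unique minimizer $d^*$. We call the method *exact* if $-V(d^*)$ equals the value of (1). Equivalently, some best rank-$n$ approximation of $C+D^*$ has unit diagonal.

Let $W$ be $N\times m$, $m\ge N$, with independent $\mathcal N(0,1/m)$ entries. Put
$$S=WW^T,\qquad C_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}.$$
The density of $C$ is proportional to $(\det C)^{(m-N-1)/2}$ [13], so $m=N+1$ gives the uniform distribution on correlation matrices. We assume that
$$n/N\to\alpha\in(0,1),\qquad N/m\to y\in(0,1],\qquad m-N\text{ is bounded if }y=1.\tag{3}$$
Let $\rho(x)=\sqrt{(4y-(x-1-y)^2)_+}\,/(2\pi yx)$ be the Marchenko–Pastur density. Define $\mu,\delta,\kappa,\theta$ by
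$$\begin{gathered}\int_\mu^\infty\rho(x)\,dx=\alpha,\qquad \int_\mu^\infty(x+\delta)\rho(x)\,dx=1,\\ \kappa=\int_\mu^\infty(x+\delta)\frac{x+y-1}{yx}\rho(x)\,dx,\qquad\theta=\frac{2(\mu+\delta)\rho(\mu)}{\kappa}.\end{gathered}\tag{4}$$
Let $\mathfrak s$ have the Gaudin–Mehta law, the limit law of a bulk GOE gap normalized to mean one [5,11]. This law is continuous and has support $[0,\infty)$.

**Theorem 2.1.** *Under (3), we have $0<\theta<\infty$ and*
$$N\rho(\mu)\,\mathrm{gap}(C+D^*)\longrightarrow(\mathfrak s-\theta)_+\quad\text{in law}.$$
*The probability that $\mathrm{gap}(C+D^*)>0$ and the probability that the method is exact both tend to $\mathbb P(\mathfrak s>\theta)$.*

We begin by smoothing $V$. For symmetric $M$ and $0\le\eta\le1$, let
$$F_\eta(M)=\max_{0\le T\le I,\ \mathrm{tr}\,T=n}\Big\{\tfrac12\mathrm{tr}(TM^2)-\eta\,\mathrm{tr}\big(T\log T+(I-T)\log(I-T)\big)\Big\}.\tag{5}$$
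This is convex in $M$, and $V(d)=2(F_0(C+D)-\sum d_i)-\|C\|_F^2$. For $\eta>0$ it is smooth, with
$$F_\eta(M)=\min_\nu\big\{n\nu+\eta\,\mathrm{tr}\log\big(I+e^{(M^2/2-\nu)/\eta}\big)\big\}.\tag{6}$$
In that case the maximizer in (5) is $T=\chi(M)$, where $\chi(x)=(1+e^{(\nu-x^2/2)/\eta})^{-1}$ at the optimal $\nu$, and $\nabla F_\eta(M)=TM$.

**Lemma 2.1.** *Let $A\ge0$ with all $A_{ii}\le1$, and let $N/n$ be bounded. Then $F_\eta(A+D)-\sum d_i$ has a unique minimizer, and it satisfies $0\le d_i\le K$. For $M=A+D$, there is a maximizer $T$ in (5) that commutes with $M$ and has $\mathrm{diag}(TM)=\mathbf 1$. Any such $T$ has $T_{ii}\ge1/\|M\|_2$. If $\eta>0$, then $\nu\le K$.*

We call such a $T$ *admissible*.

**Proof.** First let $\eta>0$. Taking $T=(n/N)I$ in (5) shows that a minimizer exists, and stationarity gives $\mathrm{diag}(TM)=\mathbf 1$. Suppose that the smallest multiplier is $d_i=-b<0$. Then $M+bI\ge0$, and
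$$1\ge(M+bI)_{ii}\ge\big(T(M+bI)\big)_{ii}=1+bT_{ii}>1,$$
which is impossible. Thus $d\ge0$ and $M\ge0$.

Since $\mathrm{tr}(TM)=N$ and $\mathrm{tr}\,T=n$, the eigenvalues $x\le2N/n$ of $M$ carry total weight $\sum\chi(x)\ge n/2$. One of them has $\chi(x)\ge n/(2N)$, so $\nu\le K$. Hence
$$d_i\le M_{ii}=1+((I-T)M)_{ii}\le1+\sup_{x\ge0}x(1-\chi(x))\le K.$$

Letting $\eta\to0$ gives a minimizer for $\eta=0$ with the same bounds. There every maximizer $T$ commutes with $M^2$, hence with $M\ge0$. The subgradient condition supplies one with $\mathrm{diag}(TM)=\mathbf 1$.

In all cases $TM\le\|M\|_2T$ gives the bound on $T_{ii}$. Keeping $T$ fixed in (5) gives, for symmetric $E$,
$$F_\eta(M+E)\ge F_\eta(M)+\langle TM,E\rangle+\tfrac12\mathrm{tr}(TE^2).\tag{7}$$
Applied to diagonal $E$, this proves uniqueness. □

The positive part in Theorem 2.1 comes from the following identity.

**Lemma 2.2.** *Let $M=C+D^*$, let $T$ be admissible for $\eta=0$, and put $M_\tau=M+\tau TM$ with $\tau>0$. Then*
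$$\mathrm{gap}(M)=\big(\mathrm{gap}(M_\tau)-\tau\lambda_n(M)\big)_+.$$
*If $\mathrm{gap}(M)>0$, the method is exact. If the method is exact, then $\mathrm{gap}(M_\tau)\ge\tau\lambda_n(M)$ for some admissible $T$.*

**Proof.** In a common eigenbasis, the eigenvalues $t_j$ of $T$ can be ordered to decrease along with those of $M$. Thus $\lambda_j(M_\tau)=(1+\tau t_j)\lambda_j(M)$.

If $\mathrm{gap}(M)>0$, then $t_n=1$ and $t_{n+1}=0$, so $\mathrm{gap}(M_\tau)=\mathrm{gap}(M)+\tau\lambda_n(M)$. Otherwise
$$\mathrm{gap}(M_\tau)=\tau\lambda_n(M)(t_n-t_{n+1})\le\tau\lambda_n(M).$$
Finally, the best rank-$n$ approximations of $M\ge0$ are the matrices $TM$ with $T$ a projection that maximizes (5). So the method is exact precisely when some admissible $T$ has $t_n=1$ and $t_{n+1}=0$. □

## 3. Perturbations that preserve the law of a gap

Write $S=U\Lambda U^T$, where $\Lambda=\mathrm{diag}(\lambda_j)$ and $U$ is Haar distributed on $SO(N)$, independently of $\Lambda$. The eigenvalue $\lambda_j$ is close to its classical location $\gamma_j$, by (A.1). The numbers $a_j=N(\gamma_j-\gamma_n)$ have the sign of $n-j$ and satisfy $c|j-n|\le|a_j|\le K|j-n|$.

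Fix a sufficiently small $\epsilon>0$ and three scales
$$\ell=\lceil N^\epsilon\rceil,\qquad k=\ell^{14},\qquad w=k^{15}.\tag{8}$$
From now on, bounds on random quantities hold with overwhelming probability. We write $a\lesssim b$ if $|a|\le\ell^Kb$, with an exponent $K$ that does not depend on $\epsilon$.

Let $J_q=\{j:|j-n|\le q\}$ and $\Delta_q=\mathrm{diag}(q+|j-n|)$. The principal submatrix of $H$ on $J_q$ is $H_{[q]}$. We label its eigenvalues by $J_q$, which defines $\mathrm{gap}(H_{[q]})$.

For $L=\ell$ or $L=w^2$, call a symmetric matrix *$L$-regular* if it has the form
$$H=\beta I+\mathrm{diag}(a)+E,\qquad\|\Delta_L^{-1/2}E\Delta_L^{-1/2}\|_2=o(1),\qquad\max_{j\ne l}|E_{jl}|=O(L).\tag{9}$$
For $L=\ell$, this definition and the next lemma also apply to matrices indexed by $J_k$.

**Lemma 3.1.** *Let $H$ be $L$-regular.*

(1) *We have $\lambda_j(H)-\beta=o(L)$ for $j=n,n+1$, and $|\lambda_j(H)-\beta|\ge c|j-n|-L$ for all $j$.*

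(2) *If $L=\ell$ and $H'$ is symmetric with $\|H'-H-bI\|_{\max}\le e\le1/\ell$, then $|\lambda_j(H')-\lambda_j(H)-b|\le\ell^4e$ for $j=n,n+1$.*

**Proof.** Take $\beta=0$ and write $\Delta=\Delta_L$. The matrix $H$ lies between $\mathrm{diag}(a)\pm o(1)\Delta$, so the min–max principle gives (1).

Let $q\ge L$ and $z=o(L)$, and let $H_{\rm out}$ be the block of $H$ outside $J_q$. Then $\Delta^{-1/2}(H_{\rm out}-z)\Delta^{-1/2}$ is within $o(1)$ of the diagonal matrix with entries $a_j/\Delta_{jj}$, which are bounded away from zero. Hence
$$\|\Delta^{1/2}(H_{\rm out}-z)^{-1}\Delta^{1/2}\|_2\le K,\tag{10}$$
and $H_{\rm out}-z$ has exactly one positive eigenvalue for each index $j<n-q$.

Now take $q=L=\ell$. Let $v$ be a unit eigenvector for $z=\lambda_j(H)$, where $j=n$ or $n+1$. Then $\|v_{\rm in}\|_1=O(\sqrt\ell)$, so $(H_{\rm out}-z)v_{\rm out}$ has entries $O(\ell^{3/2})$. Since $\mathrm{tr}\,\Delta^{-1}=O(\log N)$, (10) and the Cauchy–Schwarz inequality give
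$$\|v\|_1=O(\ell^{3/2}\log N)\le\ell^2.$$

Every matrix on the segment from $H$ to $H'-bI$ is $\ell$-regular, because the weighted norm in (9) changes by $O(e\log N)$. Along this segment, the derivative of $\lambda_j$ is almost everywhere $v^T(H'-H-bI)v$ for an eigenvector $v$ as above. This proves (2). □

The next lemma reduces the gap to a small block.

**Lemma 3.2.** *Let $H=N(\Lambda-\gamma_nI)+E_0+E$, where $E_0$ is diagonal with entries $o(\ell+|j-n|)$ uniformly in $j$, and $E$ is symmetric with*
$$\|PEP\|_2\prec\ell^{1/4}\|P\|_F\|P\|_2\quad\text{for deterministic diagonal }P.\tag{11}$$
*Then $H$ is $\ell$-regular with $\beta=0$. Partition it as*
$$H=\begin{pmatrix}H_{[k]}&A^T\\A&H_{\rm out}\end{pmatrix}.$$
*If $(AO,H_{\rm out})$ has the same law for all $O\in SO(2k+1)$, then $\mathrm{gap}(H)=\mathrm{gap}(H_{[k]})+o(1)$.*

**Proof.** Apply (11) to projections onto two coordinates and to $P=\Delta_\ell^{-1/2}$. Together with (A.1), this gives regularity. The choice $P=\Delta_k^{-1/2}$ gives $\|\Delta_\ell^{-1/2}A\|_2\le\ell$.

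Put $\Sigma(z)=A^T(H_{\rm out}-z)^{-1}A$. For $z=o(\ell)$, (10) gives
$$\|\Sigma(z)\|_2\le K\ell^2,\qquad\|\Sigma'(z)\|_2\le K\ell^2/k.$$
The law of $\Sigma(0)$ is invariant under conjugation by $SO(2k+1)$. By (A.2), it differs from a scalar matrix $bI$ by entries $\prec\ell^2k^{-1/2}=\ell^{-5}$. The bound on $\Sigma'$ extends this to $\Sigma(z)$, with the same $b$.

Let $z=\lambda_j(H)$ with $j=n$ or $n+1$. Inertia is additive under Schur complements, so the count following (10) gives $z=\lambda_j(H_{[k]}-\Sigma(z))$. By Lemma 3.1(2),
$$\lambda_j(H)-\lambda_j(H_{[k]})+b\prec\ell^{-1}.$$
Subtracting the two cases finishes the proof. □

We first apply this to Gaussian perturbations.

**Lemma 3.3.** *Let $G$ be a GOE matrix independent of $\Lambda$. For every deterministic sequence $\sigma\in[0,\ell^{1/4}]$, the variable $\rho(\mu)\,\mathrm{gap}((N\Lambda+\sigma G)_{[k]})$ converges in law to $\mathfrak s$.*

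**Proof.** Let $W'$ be an independent copy of $W$, and put $t=\sigma^2m/(2\gamma_nN^2)$. The matrix $S_t=(W+\sqrt tW')(W+\sqrt tW')^T$ has the law of $(1+t)S$. In the singular bases of $W$,
$$NU^TS_tU=N\Lambda+\frac{\sigma}{\sqrt{2\gamma_n}}\big(\Lambda^{1/2}G_1^T+G_1\Lambda^{1/2}\big)+\frac{Nt}{m}G_0G_0^T.$$
Here $G_0$ is an $N\times m$ standard Gaussian matrix independent of $\Lambda$, and $G_1$ consists of its first $N$ columns.

Let $\Phi$ be diagonal, with entries 1 on $J_k$ and $\sqrt{\lambda_j/\gamma_n}$ elsewhere. Up to a scalar matrix and entries $\lesssim N^{-1/2}$, the matrix above equals
$$N(\Lambda-\gamma_nI)+\sigma(\Phi G_1^T+G_1\Phi)/\sqrt2.$$
The standard Gaussian bound $\|PG_1P\|_2\prec\|P\|_F\|P\|_2$ gives (11). The required invariance holds because $\Phi=I$ on $J_k$. With $G=(G_1+G_1^T)/\sqrt2$, Lemmas 3.1 and 3.2 yield
$$\mathrm{gap}((N\Lambda+\sigma G)_{[k]})=N\,\mathrm{gap}(S_t)+o(1).$$
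The law of $\mathrm{gap}(S_t)/(1+t)$ does not depend on $\sigma$, and $t\to0$. It therefore suffices to treat $\sigma=\ell^{1/4}$. For this value, Lemma 3.2 replaces the block by the full matrix $N\Lambda+\sigma G$, and (A.5) applies. □

Rotational invariance on the larger window $J_w$ can replace Gaussianity.

**Lemma 3.4.** *Let $E$ be a random symmetric matrix indexed by $J_w$ and independent of $\Lambda$. Suppose that its law is invariant under conjugation by $SO(2w+1)$ and that $\|E\|_2\prec\sqrt w$. Then $\rho(\mu)\,\mathrm{gap}(N\Lambda_{[k]}+E_{[k]})$ converges in law to $\mathfrak s$.*

**Proof.** We may assume $\mathrm{tr}\,E=0$. Condition on the eigenvalues $b_p$ of $E$, and put $w'=2w+1$. For independent standard Gaussian vectors $g_p\in\mathbb R^{2k+1}$, the block $E_{[k]}$ has the law of $Q^{-1/2}\tilde EQ^{-1/2}$, where
$$Q=\frac1{w'}\sum_pg_pg_p^T,\qquad\tilde E=\frac1{w'}\sum_pb_p(g_pg_p^T-I).$$
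Since $\|Q-I\|_2\prec\sqrt{k/w}$ and $\|\tilde E\|_F\prec k$, we may replace $E_{[k]}$ by $\tilde E$.

Each $g_pg_p^T-I$ has the mean and covariance of a GOE matrix. We replace them by independent GOE matrices, one at a time. A bounded Lipschitz function of the gap is Lipschitz in $\tilde E$, uniformly in $\Lambda$. Averaging it over the addition of $k^{-2}$ times a GOE matrix changes it by $O(1/k)$ and makes its third derivatives $O(k^4)$. By Taylor's formula, the replacements change its expectation by at most
$$Kk^4\cdot k^3\sum_p|b_p/w'|^3\prec k^7w^{-1/2}=k^{-1/2}.$$
The resulting matrix is $\sigma G_{[k]}$, where $\sigma^2=\sum(b_p/w')^2\prec1$ is independent of $\Lambda$. Lemma 3.3 holds for every sequence $\sigma$, hence uniformly in $\sigma$, and the claim follows. □

## 4. Analysis of the optimal multiplier

The multiplier $d^*$ has neither the independence nor the invariance required in Lemma 3.4. We construct a reference multiplier $d^0$ that has both, and then compute $d^*-d^0$. For any matrix $A$ write $\hat A=U^TAU$, and let $u_j$ be the columns of $U$.

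Put $\lambda_j^0=\gamma_n$ for $j\in J_w$ and $\lambda_j^0=\gamma_j$ otherwise. Fix a smooth bounded function $\psi$ on $[0,\infty)$ with bounded derivative, such that $0<\psi(s)\le s^{-1/2}$ with equality for $s\ge1/2$. Define
$$S^0=U\Lambda^0U^T,\qquad R=\mathrm{diag}\big(\psi(S^0_{ii})\big),\qquad C^0=RS^0R.$$
Apply Lemma 2.1 to $C^0$ with $\eta=w/N$. Call the results $d^0$, $M^0=C^0+D^0$, $T^0$ and $\nu$, and put $Z^0=T^0M^0$. By (7) and the implicit function theorem, these are smooth functions of $U$. They do not depend on $\Lambda$, and they are unchanged when the columns $u_j$, $j\in J_w$, are rotated among themselves.

All $d_i^0$ have the same law. Let
$$\delta_N=\mathbb Ed_1^0,\qquad B=\hat M^0-\Lambda^0-\delta_NI.$$

**Lemma 4.1.** *The matrix $B$ has the following properties.*

(1) $\|B\|_2\prec N^{-1/2}$.

(2) *$N\|P(B-\mathbb EB)P\|_2\prec\|P\|_F\|P\|_2$ for deterministic diagonal $P$.*

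(3) *$\mathbb EB$ is diagonal, and $\mathbb EB_{jj}-\mathbb EB_{nn}\prec w^{-1/2}|\lambda_j^0-\gamma_n|$.*

**Proof.** Let $x_j\in[0,K]$ be the eigenvalues of $M^0$, and let $\mathcal H$ be the Hessian of $F_\eta$ at $M^0$. Put $f(x)=x\chi(x)$, with divided differences $f[x,x']$. By (7), and by holding $\nu$ fixed in (6),
$$\mathrm{tr}(T^0E^2)\le\langle E,\mathcal HE\rangle\le\sum_{j,l}f[x_j,x_l]E_{jl}^2,$$
where entries are taken in an eigenbasis of $M^0$.

Let $z=\sqrt{2\nu_+}$. For $x\ge0$ we have $|x^2/2-\nu|\ge(x-z)^2/2$. Hence $0\le f'(x)\le K/(\eta+(x-z)^2)$ on $[0,K]$, and
$$f[x,x']\le\frac{K}{\eta+(x-z)^2+(x'-z)^2}.$$
Indeed, $f[x,x']\le K/\eta$ always. If $|x-x'|$ is at least half the larger distance to $z$, use the boundedness of $f$; otherwise use the bound on $f'$.

Let a dot denote the derivative along a curve in $SO(N)$. Differentiating $\mathrm{diag}(Z^0)=\mathbf 1$ shows that $\dot M^0$ is $\mathcal H$-orthogonal to every diagonal matrix $A$. Thus $\langle A,\mathcal HA\rangle\le\langle\dot M^0-A,\mathcal H(\dot M^0-A)\rangle$. Since $T^0_{ii}\ge c$, we get
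$$\|A\|_F^2\le K\sum_{j,l}\frac{(\dot M^0-A)_{jl}^2}{\eta+(x_j-z)^2+(x_l-z)^2}.\tag{12}$$

Take the curve $e^{t\Omega}U$, with $\Omega$ skew-symmetric and $\|\Omega\|_F=1$. Put
$$Q=R-I,\qquad X^0=D^0-\delta_NI,\qquad\xi=\|Q\|_2+\|X^0\|_2.$$
Then $\|\dot R\|_F\le K$ and $\|M^0-S^0-\delta_NI\|_2\le K\xi$. For $A=\dot D^0+2(z-\delta_N)\dot R$, it follows that
$$\dot M^0-A=[\Omega,M^0]+\dot R(M^0-z)+(M^0-z)\dot R+E,\qquad\|E\|_F\le K\xi.$$
Apart from $E$, the entries on the right are $(x_l-x_j)\Omega_{jl}+(x_j+x_l-2z)\dot R_{jl}$. So (12) gives
$$\|\dot D^0\|_F\le K(1+\eta^{-1/2}\xi).\tag{13}$$

By (A.2), $\|Q\|_2\prec N^{-1/2}$. Applying (A.3) and (13) to each $d_i^0$ gives
$$\|\xi\|_{L^{2q}}\le K_qN^{1/q}\big(N^{-1/2}+w^{-1/2}\|\xi\|_{L^{2q}}\big).$$
For every sufficiently large fixed $q$, the last term can be absorbed. Hence $\xi\prec N^{-1/2}$, which proves (1). It also makes the right side of (13) bounded.

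Next,
$$B=\hat Q\Lambda^0+\Lambda^0\hat Q+\hat Q\Lambda^0\hat Q+\hat X^0.$$
For $A=Q$ or $X^0$, the $j$th column of the derivative of $\hat A$ has norm at most $2\|A\|_2+\|\dot A\|_F\|u_j\|_\infty\prec N^{-1/2}$. The whole derivative has bounded norm. Thus each column of $\dot B$ has norm $\prec N^{-1/2}$, and (A.4) gives (2).

Changing the signs of two columns of $U$ shows that $\mathbb EB$ is diagonal. Now rotate columns $j$ and $n$ through a right angle. Along this path the matrix remains Haar distributed and $\|\dot S^0\|_F=\sqrt2s$, where $s=|\lambda_j^0-\gamma_n|$. Therefore $\|\dot R\|_F\le Ks$, and (12) with $A=\dot D^0$ gives $\|\dot D^0\|_F\le K\eta^{-1/2}s$.

Keep the original vector $u_n$ fixed. The quantity
$$u_n^T(QS^0+S^0Q+QS^0Q+X^0)u_n$$
equals $B_{nn}$ at the start of the path and $B_{jj}$ at its end. Its derivative is at most $Ks(\eta^{-1/2}\|u_n\|_\infty+\|Q\|_2)\prec w^{-1/2}s$. Taking expectations proves (3). □

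We now compare the two problems. Let $M=C+D^*$, let $T$ be any admissible matrix for it, and put
$$Z=TM,\qquad X=D^*-D^0,\qquad\Theta=M-M^0=C-C^0+X.$$
All estimates below hold simultaneously for every admissible $T$.

Let $\omega=\mathrm{tr}\,\Lambda^0/\mathrm{tr}\,\Lambda$ and $b_j=\omega\lambda_j-\lambda_j^0$. Then $\omega-1\prec1/N$, and (A.1) gives
$$|b_j|\lesssim N^{-2/3}\min(j,N+1-j)^{-1/3},\qquad\sum b_j^2\lesssim1/N,\qquad\sum b_j=0.\tag{14}$$
By (A.2), the diagonal entries of $\omega S-S^0$ are $\lesssim N^{-3/2}$. The matrix $C$ is also the correlation matrix of $\omega S$, and $\|R-I\|_2\prec N^{-1/2}$. Consequently
$$\hat C-\hat C^0=\omega\Lambda-\Lambda^0+E_1,\qquad\|E_1\|_2\lesssim N^{-7/6}.\tag{15}$$
In particular, $\|C-C^0\|_F\lesssim N^{-1/2}$.

**Lemma 4.2.** *We have $\|X\|_F+\|\Theta\|_F\lesssim N^{-1/2}$ and $\|Z-Z^0\|_*\lesssim1$. Moreover, $\delta_N\to\delta$. With $\mu_N=\gamma_n+\delta_N$, the numbers $\lambda_n(M)$, $\lambda_{n+1}(M)$ and $\sqrt{2\nu}$ differ from $\mu_N$ by $\lesssim N^{-1/2}$.*

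**Proof.** Let $v_l$ be orthonormal eigenvectors of $M^0$, with decreasing eigenvalues $x_l$. Put
$$t_l=\chi(x_l),\qquad h_l=x_l^2/2-\nu,\qquad\pi_l=(1+|l-n|)/N.$$
By Lemma 4.1, $N\hat M^0$ is $w^2$-regular and $x_n\ge c$. Since $\sum t_l=n$, we have $t_n\ge1/N$ and $1-t_{n+1}\ge1/N$. Hence $h_n\ge-\eta\log N$ and $h_{n+1}\le\eta\log N$.

Lemma 3.1(1) now gives $h_n\lesssim1/N$. It also shows that, outside a range $|l-n|\lesssim1$, the number $h_l$ has the sign of $n-l$ and $|h_l|\ge c\pi_l$. Let $\iota_l$ be the indicator of $h_l>0$. As $|t_l-\iota_l|\le e^{-|h_l|/\eta}$, we obtain
$$\sum_l|t_l-\iota_l|\lesssim1,\qquad\sum_l|h_l|\,|t_l-\iota_l|\lesssim1/N.\tag{16}$$

The matrix $Z-Z^0$ has zero diagonal, so
$$2\langle C-C^0,Z-Z^0\rangle=\mathrm{tr}\big((T+T^0)\Theta^2\big)+\langle T-T^0,M^2\rangle+\langle T^0-T,(M^0)^2\rangle.\tag{17}$$
The middle term is nonnegative because $T$ maximizes (5). Since $\mathrm{tr}\,T=\mathrm{tr}\,T^0$, the last term equals
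$$2\sum_l|h_l|\big(|\iota_l-v_l^TTv_l|-|\iota_l-t_l|\big).$$
From $0\le T\le I$ we have $\|(T-\iota_l)v_l\|_2^2\le|\iota_l-v_l^TTv_l|$. By (16), the last term of (17) is therefore at least $\sum|h_l|\,\|(T-T^0)v_l\|_2^2$, up to an error $\lesssim1/N$.

Define
$$\mathcal E=\mathrm{tr}(T\Theta^2)+\sum_l\pi_l\|(Z-Z^0)v_l\|_2^2.$$
Using $Z-Z^0=T\Theta+(T-T^0)M^0$, and the Cauchy–Schwarz inequality on the left of (17), we find
$$\mathcal E\lesssim\frac1N+\mathcal E^{1/2}\Big(\sum_l\pi_l^{-1}\|(C-C^0)v_l\|_2^2\Big)^{1/2}.$$

The sum in parentheses is $\lesssim1/N$. To see this, fix a small $c$. For $|l-n|>cN$, use the bound on $\|C-C^0\|_F$. For the other $l$, the eigenvector equation and Lemma 4.1(1) show that the part of $U^Tv_l$ outside $J_{2cN}$ has norm $\prec N^{-1/2}$. Then (14) and (15) give $\|(C-C^0)v_l\|_2\lesssim1/N$, while $\sum\pi_l^{-1}=O(N\log N)$.

Thus $\mathcal E\lesssim1/N$. Since $T_{ii}\ge c$,
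$$\|X\|_F\le K\|T^{1/2}X\|_F\le K\big(\mathcal E^{1/2}+\|C-C^0\|_F\big)\lesssim N^{-1/2},$$
and the same bound follows for $\Theta$. Also
$$\|Z-Z^0\|_*\le\sum_l\|(Z-Z^0)v_l\|_2\le\Big(\mathcal E\sum_l\pi_l^{-1}\Big)^{1/2}\lesssim1.$$

The assertions about $\mu_N$ follow from Weyl's inequality and $h_n\lesssim1/N$. Finally,
$$N=\sum_lt_lx_l=\sum_{l\le n}(\gamma_l+\delta_N)+o(N),$$
so $\delta_N\to\delta$. □

The central step identifies $D^*-D^0$ as a reaction to the change in $Z$.

**Theorem 4.1.** *Under (3), there are deterministic numbers $\kappa_N\to\kappa>0$ such that, for $\tau=2/(N\kappa_N)$,*
$$\Big\|\hat X+\tau(\hat Z-\hat Z^0)-\frac{\mathrm{tr}\,X}{N}I\Big\|_{\max}\lesssim N^{-1-1/60}.$$

**Proof.** Fix $j,l$, and let $Y$ be the traceless diagonal matrix with $Y_{ii}=U_{ij}U_{il}-\delta_{jl}/N$. Then $\|Y\|_2\prec1/N$ and
$$\langle Y,X\rangle=\hat X_{jl}-\delta_{jl}\,\mathrm{tr}\,X/N,\qquad\langle Y,Z-Z^0\rangle=0.\tag{18}$$
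The fourth moments of a uniform unit vector give
$$\mathbb E\hat Y=\frac{e_je_l^T+e_le_j^T-2\delta_{jl}I/N}{N+2}.\tag{19}$$
Along $e^{t\Omega}U$ with $\|\Omega\|_F=1$, we have $\|\dot Y\|_F\prec N^{-1/2}$. So each column of the derivative of $\hat Y$ has norm $\prec1/N$, and (A.4) yields
$$\|P(\hat Y-\mathbb E\hat Y)P\|_2\prec N^{-3/2}\|P\|_F\|P\|_2.\tag{20}$$

We split $Z-Z^0$ into a smooth part and a part concentrated near $\mu_N$. Let $r=N^{-1/10}$, and let $\chi_0$ be a smooth step from 0 to 1 on $[-1/2,1/2]$. Put $g(x)=x\chi_0((x-\mu_N)/r)$, cut off smoothly beyond a fixed interval containing all the spectra. Write
$$Z=g(M)+\Psi,\qquad Z^0=g(M^0)+\Psi^0.$$

*The smooth part.* In the Fourier representation $g(x)=\int\tilde g(s)e^{isx}ds$, we have $\int|s|^q|\tilde g(s)|\,ds=O(r^{-q})$ for $q=1,2$. The derivative of the matrix function $g$ at $A=S^0+\delta_NI$ is
$$\mathcal JE=\int is\,\tilde g(s)\int_0^1e^{istA}Ee^{is(1-t)A}\,dt\,ds.\tag{21}$$
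It is self-adjoint, with norm $O(1/r)$ for both the spectral and the Frobenius norm. The matrices $M$ and $M^0$ are within $\lesssim N^{-1/2}$ of $A$ in spectral norm. Applying (21) along the segment between them gives
$$\|g(M)-g(M^0)-\mathcal J\Theta\|_F\lesssim r^{-2}N^{-1}.\tag{22}$$

In the basis $U$, the map $\mathcal J$ multiplies entry $(p,q)$ by
$$\phi_{pq}=g[\lambda_p^0+\delta_N,\lambda_q^0+\delta_N]=O\big((r+\pi_p+\pi_q)^{-1}\big).\tag{23}$$
By (15) and Lemma 4.2, $\|\hat\Theta e_p\|_2\lesssim|b_p|+1/N$. Summing column norms and using (14), we get $\|\mathcal J\Theta\|_*\lesssim1$. Together with (22) and Lemma 4.2, this shows that
$$\|\Psi-\Psi^0\|_*\lesssim1,\qquad\|g(M)-g(M^0)\|_2\lesssim N^{-1/2}/r.\tag{24}$$

Set $\kappa_N=N^{-2}\sum_{p,q}\phi_{pq}$. We claim that
$$F_i:=(\mathcal JY)_{ii}-\kappa_NY_{ii}\prec N^{-3/2}/r.\tag{25}$$
Write $F_i=\sum_{i'}k_{ii'}Y_{i'i'}$. Apply the moment form of (A.2) to the exponentials in (21). This gives $k_{ii}\prec N^{-1/2}/r$, and $k_{ii'}\prec1/(Nr)$ for $i'\ne i$. Along $e^{t\Omega}U$, therefore,
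$$\dot F_i=\big([\Omega,\mathcal JY]-\mathcal J[\Omega,Y]\big)_{ii}+\sum_{i'}k_{ii'}\dot Y_{i'i'}\prec\frac1{Nr}.$$
By (A.3), $F_i-\mathbb EF_i\prec N^{-3/2}/r$. All $F_i$ have the same mean, and (19) gives
$$\sum_i\mathbb EF_i=\sum_p\phi_{pp}\mathbb E\hat Y_{pp}=O(1/(Nr)).$$
This proves (25).

It follows that $\langle Y,\mathcal JX\rangle-\kappa_N\langle Y,X\rangle\lesssim N^{-3/2}/r$. Also $\sum_p\hat Y_{pp}^2\prec N^{-2}$ by (19) and (20), so (14) and (15) give $\langle Y,\mathcal J(C-C^0)\rangle\lesssim N^{-7/6}/r$. With (22), we conclude that
$$\langle Y,g(M)-g(M^0)\rangle-\kappa_N\langle Y,X\rangle\lesssim N^{-7/6}/r.\tag{26}$$

*The part near $\mu_N$.* Define three spectral projections for intervals centered at $\mu_N$: $\Pi^0$ for $M^0$ with radius $r$, $\Pi$ for $M$ with radius $r^{1/3}$, and $P$ for $\hat A$ with radius $2r^{1/3}$. The last is deterministic and diagonal. The ranks of $\Pi^0$ and $P$ are $O(Nr)$ and $O(Nr^{1/3})$.

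By Lemma 4.2, $\Psi=\Pi\Psi$, and $\Psi^0=\Pi^0\Psi^0$ up to an exponentially small error. The Davis–Kahan inequalities give
$$\|(I-\Pi)\Pi^0\|_F\lesssim N^{-1/2}r^{-1/3},\qquad\|(I-P)\hat\Pi\|_2\lesssim N^{-1/2}r^{-1/3}.$$
The first bound and the rank of $\Pi^0$ imply
$$\|\Psi-\Psi^0-\Pi(\Psi-\Psi^0)\Pi\|_*\lesssim r^{1/6}.$$
The second bound and (20) imply
$$\|\hat\Pi(\hat Y-\mathbb E\hat Y)\hat\Pi\|_2\lesssim r^{1/6}/N.$$
By the first estimate in (24), replacing $\hat Y$ by its mean changes $\langle\hat Y,\hat\Psi-\hat\Psi^0\rangle$ by $\lesssim r^{1/6}/N$. Now (19) and the second estimate in (24) give
$$\langle Y,\Psi-\Psi^0\rangle-\frac2N(\hat Z-\hat Z^0)_{jl}\lesssim\frac{r^{1/6}}N.\tag{27}$$

Adding (26) and (27) and using (18) proves the stated estimate, once we know that $\kappa_N\to\kappa>0$. By (23) and dominated convergence,
$$\kappa_N\to\iint\frac{f_0(x)-f_0(x')}{x-x'}\rho(x)\rho(x')\,dx\,dx',\qquad f_0(x)=(x+\delta)\mathbf 1_{x>\mu}.$$
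The integrand is nonnegative, and the limit is at least $\alpha^2$. It equals $\kappa$ because, on the support of $\rho$,
$$2\,\mathrm{p.v.}\!\int\frac{\rho(x')}{x-x'}\,dx'=\frac{x+y-1}{yx}.\qquad\square$$

**Proof of Theorem 2.1.** Take $\tau$ from Theorem 4.1, and put
$$B'=N\big(B-(\mathbb EB_{nn})I+\tau\hat Z^0\big),\qquad H=N(\Lambda-\gamma_nI)+B'.$$
The matrix $B'$ is independent of $\Lambda$. Rotating the columns of $U$ in $J_w$ conjugates $B'$ by the same rotation. Also $\|N\tau\hat Z^0\|_2\le K$.

By Lemma 4.1, $H$ satisfies the hypotheses of Lemma 3.2 with $E_0=N(\mathbb EB-(\mathbb EB_{nn})I)$. This $E_0$ vanishes on $J_w$, so $\|B'_{[w]}\|_2\prec\sqrt w$. Lemmas 3.2 and 3.4 show that
$$s_N:=\rho(\mu)\,\mathrm{gap}(H)\longrightarrow\mathfrak s\quad\text{in law}.$$

On the other hand, (15) gives
$$\hat M_\tau=\omega\Lambda+\delta_NI+B+E_1+\hat X+\tau\hat Z.$$
Use Theorem 4.1, together with $\omega-1\prec1/N$ and $\|B'\|_2\prec\sqrt N$. It follows that $\omega^{-1}N\hat M_\tau-H$ is a scalar matrix up to entries $\lesssim N^{-1/60}$. For small $\epsilon$ these entries are at most $\ell^{-5}$. Lemma 3.1 then gives
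$$N\rho(\mu)\,\mathrm{gap}(M_\tau)=s_N+o(1),$$
simultaneously for all admissible $T$.

By Lemma 4.2, $N\rho(\mu)\tau\lambda_n(M)=\theta+o(1)$. Here $0<\theta<\infty$, since $\kappa>0$ and $\delta\ge0$. Lemma 2.2 now yields
$$N\rho(\mu)\,\mathrm{gap}(M)=(s_N-\theta)_++o(1).$$
It also gives, for each fixed $e>0$ and with overwhelming probability,
$$s_N>\theta+e\ \Longrightarrow\ \mathrm{gap}(M)>0\ \Longrightarrow\ \text{the method is exact}\ \Longrightarrow\ s_N\ge\theta-e.$$
The law of $\mathfrak s$ is continuous, so letting $e\to0$ completes the proof. □

## 5. Numerical values

For the uniform distribution we have $y=1$, and (4) gives $\kappa=1$. The substitution $\mu=2+2\cos\varphi$, $0<\varphi<\pi$, yields
$$\alpha=\frac{\varphi-\sin\varphi}{\pi},\qquad\delta=\frac{\pi-\varphi+\sin\varphi\cos\varphi}{\varphi-\sin\varphi},\qquad\theta=\frac{2\sin\varphi+\delta\tan(\varphi/2)}{\pi}.$$
Table 1 evaluates these formulas; it is not a simulation. Its last row uses Wigner's approximation $e^{-\pi\theta^2/4}$ to $\mathbb P(\mathfrak s>\theta)$ [11].

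Table 1
Limiting probability of exactness for a uniformly random correlation matrix

| $\alpha$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\theta$ | 2.22 | 1.21 | 0.62 | 0.27 | 0.10 |
| Probability (approximate) | 0.02 | 0.32 | 0.74 | 0.94 | 0.99 |

The formulas give $\theta\to\infty$ as $\alpha\to0$ and $\theta\to0$ as $\alpha\to1$. The limiting probability thus takes every value between 0 and 1.

## 6. Conclusion

For the random correlation matrices and proportional ranks in (3), the optimal multiplier reduces the $n$th eigenvalue gap, in law, by a fixed number $\theta$ of mean spacings, stopping at zero. Up to an event of vanishing probability, the Lagrange multiplier method is exact precisely when some gap remains. The multiple eigenvalues examined in [17] therefore occur with positive limiting probability, and with probability tending to one they are accompanied by a duality gap. The theorem does not cover fixed rank or correlated populations, and it does not give the size of the duality gap.

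## Appendix A. Quoted results

*Rigidity.* Let $\gamma_j$ be the point to the right of which the Marchenko–Pastur law of ratio $N/m$ has mass $j/N$, with $\gamma_N$ the lower edge. Under (3),
$$\lambda_j-\gamma_j\prec N^{-2/3}\min(j,N+1-j)^{-1/3}.\tag{A.1}$$
This is proved in [3] for $y<1$, and for $j\le N/2$ when $y=1$. The remaining indices are covered by [1, Theorem 2.7] when $m=N$, and then by interlacing when $m-N$ is bounded.

*Concentration.* For Haar distributed $U\in SO(N)$ and a deterministic matrix $A$, the standard estimates are
$$U_{ij}\prec N^{-1/2},\qquad(UAU^T)_{ij}-\delta_{ij}\,\mathrm{tr}\,A/N\prec\|A\|_F/N.\tag{A.2}$$
They also hold in every $L^q$ norm, with a constant depending on $q$.

Let $F$ be a smooth function on $SO(N)$ whose values are symmetric matrices of order at most $N$. Let $\partial_\Omega F$ be its derivative along $e^{t\Omega}U$. Put $\Gamma(F)=\sum_\Omega(\partial_\Omega F)^2$, summed over an orthonormal basis of the skew-symmetric matrices. The Poincaré constant of $SO(N)$ is $O(1/N)$, so [9, Section 7] gives, for integers $q\ge2$,
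$$\mathbb E\,\mathrm{tr}\,(F-\mathbb EF)^{2q}\le(K_q/N)^q\,\mathbb E\,\mathrm{tr}\,\Gamma(F)^q.\tag{A.3}$$

All derivatives used in this paper are bounded by a fixed power of $N$. If in addition $\sup_{\|\Omega\|_F=1}\|(\partial_\Omega F)e_j\|_2\prec L$ for all $j$, then for deterministic diagonal $P$,
$$\|P(F-\mathbb EF)P\|_2\prec LN^{-1/2}\|P\|_F\|P\|_2.\tag{A.4}$$
This follows from (A.3), because uniformly over unit vectors $v$,
$$v^T\Gamma(PFP)v=\sum_jP_{jj}^2\sum_\Omega\big((Pv)^T(\partial_\Omega F)e_j\big)^2\prec L^2\|P\|_F^2\|P\|_2^2.$$

*Gap universality.* Let $A$ be deterministic, diagonal and polynomially bounded, with Stieltjes transform $m_A$. Suppose that $c\le\mathrm{Im}\,m_A(x+iu)\le K$ for $|x-x_0|<u_1$ and $u_0\le u\le10$. Suppose also that, for some $\epsilon'>0$,
$$u_0\ge1/N,\qquad u_1\le N^{-\epsilon'},\qquad N^{\epsilon'}u_0\le t\le N^{-\epsilon'}u_1.$$
Let $\rho_t$ be the density whose Stieltjes transform solves $m_t(z)=m_A(z+tm_t(z))$. Assume that its $n$th classical location $x$ lies within $u_1/2$ of $x_0$. Then $\rho_t(x)\ge c$, and for a GOE matrix $G$, the variable $N\rho_t(x)\,\mathrm{gap}(A+\sqrt{t/N}\,G)$ converges in law to $\mathfrak s$. This is [10, Theorem 2.5 and Lemma 3.2], combined with the limit law of a single GOE gap [5,11].

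By (A.1), this applies with overwhelming probability to
$$A=\Lambda,\qquad x_0=\gamma_n,\qquad u_0=\ell^{1/4}/N,\qquad t=\ell^{1/2}/N,\qquad u_1=N^{-1/4},$$
since free convolution with a semicircle law of variance $t$ moves quantiles by at most $2\sqrt t$. The point $x+tm_t(x)$ tends to $\mu$ and has imaginary part at least $ct$. Hence (A.1) also gives $\rho_t(x)\to\rho(\mu)$, and
$$\rho(\mu)\,\mathrm{gap}(N\Lambda+\ell^{1/4}G)\longrightarrow\mathfrak s\quad\text{in law}.\tag{A.5}$$

## References

[1] J. Alt, L. Erdős, T. Krüger, Local law for random Gram matrices, Electron. J. Probab. 22 (2017); arXiv:1606.07353.

[2] D. Amelunxen, P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming, Math. Program. 149 (2015) 105–130.

[3] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, Electron. J. Probab. 19 (2014).

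[4] D. Cifuentes, C. Harris, B. Sturmfels, The geometry of SDP-exactness in quadratic optimization, Math. Program. 182 (2020) 399–428.

[5] L. Erdős, H.-T. Yau, Gap universality of generalized Wigner and β-ensembles, J. Eur. Math. Soc. 17 (2015) 1927–2036.

[6] Y. Gao, D. Sun, A majorized penalty approach for calibrating rank constrained correlation matrix problems, preprint, National University of Singapore, 2010.

[7] I. Grubišić, R. Pietersz, Efficient rank reduction of correlation matrices, Linear Algebra Appl. 422 (2007) 629–653.

[8] C. Grussler, A. Rantzer, P. Giselsson, Low-rank optimization with convex constraints, IEEE Trans. Automat. Control 63 (2018) 4000–4007.

[9] D. Huang, J.A. Tropp, From Poincaré inequalities to nonlinear matrix concentration, Bernoulli 27 (2021); arXiv:2006.16561.

[10] B. Landon, H.-T. Yau, Convergence of local statistics of Dyson Brownian motion, Comm. Math. Phys. 355 (2017) 949–1000; arXiv:1504.03605.

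[11] M.L. Mehta, Random Matrices, 3rd ed., Elsevier, 2004.

[12] N.D. Mermin, Thermal properties of the inhomogeneous electron gas, Phys. Rev. 137 (1965) A1441–A1443.

[13] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

[14] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339–358.

[15] V.R. Saunders, I.H. Hillier, A "level-shifting" method for converging closed shell Hartree–Fock wave functions, Int. J. Quantum Chem. 7 (1973) 699–705.

[16] D.J. Thouless, P.W. Anderson, R.G. Palmer, Solution of "Solvable model of a spin glass", Philos. Mag. 35 (1977) 593–601.

[17] Z. Zhang, L. Wu, Optimal low-rank approximation to a correlation matrix, Linear Algebra Appl. 364 (2003) 161–187.

[18] Optimal rank and stability of random semidefinite programs, preprint, arXiv:2612.48601.
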